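# DETERMINING TIMES FOR PRODUCTS OF NONCOMMUTING NONEXPANSIVE SEMIGROUPS AND HYBRID-EXTRAGRADIENT TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_1,\dots,S_m$ be nonexpansive semigroups, not assumed to commute, with a common fixed point in a bounded closed convex subset of a Hilbert space. We characterize the sets of time vectors for which the products $S_m(t_m)\cdots S_1(t_1)$ always have the same common fixed points as the semigroups. Finite-dimensional spaces obey a different criterion, which we also find. For finitely many products with arbitrary order and repetition of factors, we give a terminating test and show that $2m$ products are needed. These results yield necessary and sufficient conditions for strong convergence of the hybrid method with recurrent times, and of the shrinking projection method with bounded times whose last coordinates are positive and satisfy Saejung's condition.

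**Key Words and Phrases:** Nonexpansive semigroup, common fixed point, noncommuting mappings, generalized equilibrium problem, hybrid method, shrinking projection method.

**2020 Mathematics Subject Classification:** 47H20, 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, bounded, closed and convex. Given $F:C\times C\to\mathbb R$ and $G:C\to H$, the *generalized equilibrium problem* asks for $x\in C$ with

$$F(x,y)+\langle Gx,y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

We write $GEP(F,G)$ for its solution set, and $VI(C,G)$ when $F=0$. A *nonexpansive semigroup* $S$ on $C$ consists of nonexpansive maps $S(t):C\to C$, $t\ge0$, with $S(0)=I$, $S(s+t)=S(s)S(t)$ and continuous orbits. Its common fixed points form the set $\operatorname{Fix}S$.

Suzuki [13] proved that $\operatorname{Fix}S=\operatorname{Fix}S(a)\cap\operatorname{Fix}S(b)$ whenever $a,b>0$ and $a/b$ is irrational. In [12] he treated $m$ commuting semigroups. In that case, almost every choice of $m+1$ of the products

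$$W(\mathbf t)=S_m(t_m)\cdots S_1(t_1),\qquad\mathbf t\in[0,\infty)^m,\tag{1.2}$$

has the same common fixed points as the semigroups.

In 2008, Saejung [10] showed that the hybrid method of [7] and the shrinking projection method of [15] need only one value $S(t_n)x_n$ per step, provided that

$$\liminf t_n=0,\qquad\limsup t_n>0,\qquad t_{n+1}-t_n\to0.\tag{1.3}$$

In 2012, Katchang and Kumam [5] placed three further maps before $S(t_n)$, one for (1.1) and two for variational inequalities. Each iteration of their methods makes a single cut for the whole composition. This works because their operators are inverse-strongly monotone. The three added maps are then strongly nonexpansive in the sense of Bruck and Reich [2], so their displacements cannot cancel that of the semigroup.

A second semigroup has no such property. One appears, for example, when a merely monotone variational inequality is represented by its flow. Averaging each factor with the identity would prevent cancellation, but it would also change the product. We ask what the products (1.2) themselves determine.

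Call $(S_1,\dots,S_m)$ a *system* if the $S_j$ are nonexpansive semigroups on one set $C$ and $\bigcap_j\operatorname{Fix}S_j\neq\emptyset$. Call a nonempty set $E\subset[0,\infty)^m$ *determining* if

$$\bigcap_{\mathbf t\in E}\operatorname{Fix}W(\mathbf t)=\bigcap_{j=1}^m\operatorname{Fix}S_j\tag{1.4}$$

for every system in every Hilbert space.

In this paper we characterize all determining sets (Theorem 3.1). For $m\ge2$, the answer differs sharply from the commutative one. Even the cube $[\varepsilon,1]^m$ is not determining. Of the $m!$ monotone edge paths from $0$ to $(1,\dots,1)$ in the unit cube, exactly one is determining. Times tending to zero, as in (1.3), are thus indispensable in every factor but the first.

We also settle the problem for finitely many arbitrary products (Theorem 3.4) and for finite-dimensional systems (Theorem 3.6). Linear semigroups behave differently again. For them we settle the case of paths with two factors and give an obstruction for three or more, but not a full classification (Theorem 3.7). Finally, we apply the criteria to the two methods of [5], with $S(t_n)$ replaced by a product. To our knowledge, the noncommutative problem has not been treated before.

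## 2. Preliminaries

We put

$$\sigma_j(\mathbf t)=t_{j+1}+\dots+t_m,\qquad d_p(s)=\operatorname{dist}(s,p\mathbb Z)\quad(p>0).$$

Thus $\sigma_j(\mathbf t)$ is the time spent after $S_j$ has acted, $\sigma_0(\mathbf t)$ is the total time, and $\sigma_m=0$.

**Lemma 2.1** (cf. [13]). *For a nonexpansive semigroup $S$, the map $(t,x)\mapsto S(t)x$ is continuous. For each $x$, the set $\Pi=\{t\ge0:S(t)x=x\}$ is $\{0\}$, $[0,\infty)$, or $\{0,p,2p,\dots\}$ for some $p>0$.*

*Proof.* We have $\|S(t)x-S(s)y\|\le\|x-y\|+\|S(t)y-S(s)y\|$. The set $\Pi$ is closed and stable under sums and nonnegative differences, so $\Pi\cup(-\Pi)$ is a closed subgroup of $\mathbb R$. □

A *Markov semigroup* on a measure space $X$ is a strongly continuous semigroup of positive linear operators on $L^1(X)$ that preserve the integral. Let

$$C_X=\{u\in L^2(X):u\ge0,\ \|u\|\le1\}.$$

The next lemma restates the classical monotonicity of the Hellinger distance; see [4].

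**Lemma 2.2.** *If $P$ is a Markov semigroup on $X$, then $\widehat P(t)u=(P(t)u^2)^{1/2}$ defines a nonexpansive semigroup on $C_X$ that fixes $0$.*

*Proof.* The semigroup law is clear, and $\widehat P(t)$ preserves norms. Apply $P(t)$ to $2uv\le cu^2+c^{-1}v^2$ and take the infimum over rational $c>0$. This gives $P(t)(uv)\le\widehat P(t)u\cdot\widehat P(t)v$. Integrating, we get $\langle u,v\rangle\le\langle\widehat P(t)u,\widehat P(t)v\rangle$, so $\widehat P(t)$ is nonexpansive. The orbits are continuous because $|\sqrt f-\sqrt g|^2\le|f-g|$. □

**Lemma 2.3.** *Let $\dim H<\infty$, let $S$ be a nonexpansive semigroup on $C$, and let $w$ lie in the relative interior of $C$. Then there is $M$ with $\|S(t)w-w\|\le Mt$ for all $t\ge0$.*

*Proof.* By Kōmura's theorem [6], [1, Théorème 4.1], $S$ is generated by a maximal monotone operator whose domain is dense in $C$. In finite dimensions, such a domain contains the relative interior of its closure [9, Theorem 12.41]. Orbits starting in the domain are Lipschitz [1, Théorème 3.1]. □

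The bifunction $F$ will satisfy the usual conditions:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $z\in H$, there is then a unique $u=T_rz\in C$ with $F(u,y)+r^{-1}\langle y-u,u-z\rangle\ge0$ for all $y\in C$. The map $T_r$ is firmly nonexpansive [3], and $\|T_sz-T_rz\|\le r^{-1}|s-r|\,\|T_rz-z\|$; see [14]. If $F=0$, then $T_r$ is the metric projection $P_C$.

**Lemma 2.4.** *Let $G$ be $\alpha$-inverse-strongly monotone, that is, $\langle Gx-Gy,x-y\rangle\ge\alpha\|Gx-Gy\|^2$. For $0<r<2\alpha$, the map $J_r=T_r(I-rG)$ is nonexpansive, $J_rx$ is continuous in $r$, and $\operatorname{Fix}J_r=GEP(F,G)$. For $q\in GEP(F,G)$,*

$$\|J_rx-q\|^2\le\|x-q\|^2-\tfrac12\min\{1,(2\alpha-r)/r\}\,\|x-J_rx\|^2.$$

*Proof.* Put $d=x-y$, $g=r(Gx-Gy)$ and $e=J_rx-J_ry$. Then

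$$\|e\|^2\le\|d-g\|^2-\|d-g-e\|^2\le\|d\|^2-\tfrac{2\alpha-r}{r}\|g\|^2-\|d-g-e\|^2.$$

Now use $\|g\|^2+\|d-g-e\|^2\ge\frac12\|d-e\|^2$. The other assertions follow from the definition and properties of $T_r$. □

**Lemma 2.5.** *Let $V_k:C\to C$ be nonexpansive. If $x_k\rightharpoonup z$, $x_k-V_kx_k\to0$ and $V_kz\to z'$, then $z'=z$.*

*Proof.* We have $\|x_k-z'\|\le\|x_k-z\|+o(1)$, whereas $\|x_k-z'\|^2=\|x_k-z\|^2+\|z-z'\|^2+o(1)$. □

## 3. Main results

### 3.1. Products in a fixed order

**Theorem 3.1.** *A nonempty set $E\subset[0,\infty)^m$ is determining if and only if the following hold for every $j\in\{1,\dots,m\}$:*

*(a) there is a sequence in $E$ along which $\sigma_j\to0$ and $t_j$ converges to a finite positive limit;*

*(b) for every $p>0$, there is a sequence in $E$ along which $\sigma_j\to0$ and $d_p(t_j)$ stays bounded away from $0$.*

*Constant sequences are allowed. If $E$ is not determining, then (1.4) fails for a system in a separable Hilbert space.*

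*Proof. Sufficiency.* Let $W(\mathbf t)x=x$ for all $\mathbf t\in E$. Suppose that $x\notin\operatorname{Fix}S_j$ for some $j$, and take the least such $j$. Then

$$x=S_m(t_m)\cdots S_{j+1}(t_{j+1})S_j(t_j)x,\qquad\mathbf t\in E.\tag{3.1}$$

By joint continuity, if $\sigma_j\to0$ and $S_j(t_j)x\to y$ along a sequence in $E$, then $y=x$. Condition (a) therefore gives $\tau>0$ with $S_j(\tau)x=x$. By Lemma 2.1, $x$ has a least period $p>0$ under $S_j$. Condition (b) gives a sequence along which $\sigma_j\to0$ and $t_j$ converges modulo $p$ to some $\tau'\in(0,p)$. Hence $S_j(\tau')x=x$, a contradiction.

*Necessity.* We construct a translation flow and a second flow that undoes each prescribed translation within the time available.

If (a) fails for $j$, let $Y=\mathbb R$ and $\ell=1$. If instead (b) fails for $j$ and $p$, let $Y=\mathbb R/p\mathbb Z$ and $\ell=p/2$. In both cases let $D=(0,\ell)\subset Y$ and define

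$$\theta(\eta)=\inf\big(\{1\}\cup\{\sigma_j(\mathbf t):\mathbf t\in E,\ \eta\in D+t_j\}\big),\qquad\eta\in Y.$$

The sets $\{\theta<c\}$ are open, so $\theta$ is measurable.

We claim that $\theta>0$ outside $\overline D$. Otherwise there are $\eta\notin\overline D$ and a sequence in $E$ along which $\sigma_j\to0$ and $\eta\in D+t_j$. In the first case this forces $\eta>1$ and $t_j\in(\eta-1,\eta)$, so a subsequence satisfies (a). In the second case, the failure of (b) gives $d_p(t_j)\to0$, so $\eta\in\overline D$. Both are contradictions.

Let $X=Y\times(0,1)$ with Lebesgue measure. For $\eta\notin\overline D$, define a semigroup on $L^1(0,1)$ by

$$(R_\eta(t)g)(r)=\begin{cases}g(r-t/\theta(\eta)),&r>t/\theta(\eta),\\0,&\text{otherwise}.\end{cases}$$

Thus $R_\eta(t)=0$ for $t\ge\theta(\eta)$. For $f\in L^1(X)$, write $f_\eta=f(\eta,\cdot)$ and put

$$(P(t)f)_\eta=\begin{cases}R_\eta(t)f_\eta,&\eta\notin\overline D,\\[1mm] f_\eta+\displaystyle\sum_{\zeta\in(\eta+\ell\mathbb Z)\setminus\{\eta\}}\int_0^1\big(f_\zeta-R_\zeta(t)f_\zeta\big)\,dr,&\eta\in D.\end{cases}$$

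The sum runs over distinct points of $Y$. In words, the mass that leaves the fibre over $\zeta$ is spread uniformly on the fibre over the point of $D$ congruent to $\zeta$ modulo $\ell$, where it stays.

The operators $P(t)$ are positive and preserve the integral. The semigroup law follows from that of the $R_\zeta$, since the transferred masses telescope. Dominated convergence gives

$$\|P(t)f-f\|_1\le2\int_{Y\setminus\overline D}\|R_\eta(t)f_\eta-f_\eta\|_1\,d\eta\to0\qquad(t\downarrow0).$$

So $P$ is a Markov semigroup.

On $C_X$, let $S_i(t)=I$ for $i<j$, let $(S_j(t)u)(\eta,r)=u(\eta-t,r)$, and let $S_i=\widehat P$ for $i>j$. By Lemma 2.2 this is a system with common fixed point $0$, and

$$W(\mathbf t)=\widehat P(\sigma_j(\mathbf t))S_j(t_j).$$

Take $x=\ell^{-1/2}\mathbf 1_{D\times(0,1)}$, which is not in $\operatorname{Fix}S_j$. Let $\mathbf t\in E$. The function $(S_j(t_j)x)^2$ equals $1/\ell$ over $D+t_j$ and vanishes elsewhere. For almost every $\eta\in D$, exactly one point $\zeta$ of $\eta+\ell\mathbb Z$ lies in $D+t_j$. If $\zeta=\eta$, the mass over $\zeta$ stays in place. Otherwise $\theta(\zeta)\le\sigma_j(\mathbf t)$, and $P(\sigma_j(\mathbf t))$ moves all of this mass to the fibre over $\eta$. Hence $W(\mathbf t)x=x$, and (1.4) fails. □

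The proof of sufficiency used only the semigroup laws and joint continuity. The theorem therefore shows that nonexpansiveness, Hilbert geometry and the existence of a common fixed point produce no additional determining sets.

**Corollary 3.2.** *A nonempty bounded set $E$ is determining if and only if none of the sets*

$$E_j=\{t_j:\mathbf t\in\overline E,\ t_{j+1}=\dots=t_m=0\},\qquad1\le j\le m,$$

*is contained in $p\mathbb Z$ for some $p>0$.*

*Proof.* By compactness, (b) says that $E_j\not\subset p\mathbb Z$ for every $p>0$. This implies (a). □

**Corollary 3.3.** *Let $m\ge2$. No set on which $t_m$ is bounded away from $0$ is determining. The path from $0$ to $(1,\dots,1)$ that raises the coordinates from $0$ to $1$ one at a time is determining if and only if it raises them in the order $1,2,\dots,m$.*

*Proof.* In the first case, (a) fails for $j=1$. For the path in the stated order, every $E_j$ equals $[0,1]$. In any other order, some $k>j$ is raised before $j$, and then $E_j=\{0\}$. □

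### 3.2. Arbitrary products

We now allow any order and any repetition of factors. A *word* is a finite sequence of *syllables* $(i,a)$, with letter $i\in\{1,\dots,m\}$ and duration $a>0$, in which neighbouring letters differ. When words are concatenated, neighbouring syllables with equal letters are merged by adding their durations. We call $u$ a *prefix* of $uv$, and call a word *pure* if it has one syllable.

The map $W_w$ applies the maps $S_i(a)$ in the order listed in $w$, so $W_{uv}=W_vW_u$. A set $\mathcal R$ of words is *determining* if $\bigcap_{w\in\mathcal R}\operatorname{Fix}W_w=\bigcap_i\operatorname{Fix}S_i$ for every system.

Start with a finite set $\mathcal R$ and with $\Lambda=\emptyset$. Apply the following moves in any order for as long as possible, discarding empty words.

- **(M1)** Delete the first syllable of a word if its letter belongs to $\Lambda$.
- **(M2)** Take distinct pure words $(i,a),(i,b)\in\mathcal R$. If $a/b$ is irrational, delete both and add $i$ to $\Lambda$. Otherwise replace them by $(i,c)$, where $c>0$ generates $a\mathbb Z+b\mathbb Z$.
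- **(M3)** If $u$ and $uv$ are distinct words of $\mathcal R$ and $uv$ is not pure, replace $uv$ by $v$.

This is a one-sided analogue of the reductions of Nielsen and Stallings for free groups; see [11].

**Theorem 3.4.** *For every finite set of words, this procedure terminates. The set is determining if and only if the procedure ends with $\Lambda=\{1,\dots,m\}$.*

*Proof.* Each move lowers the total number of syllables, except possibly (M3) with a pure word $u$. Such an exceptional move leaves the pure words unchanged and lowers the total duration by the duration of $u$. Only finitely many exceptional moves can therefore occur in a row, and the procedure terminates.

For every system, each move preserves the set

$$\bigcap_{i\in\Lambda}\operatorname{Fix}S_i\cap\bigcap_{w\in\mathcal R}\operatorname{Fix}W_w.\tag{3.2}$$

This is immediate for (M1) and (M3), and follows from Lemma 2.1 for (M2). Sufficiency follows.

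Now let $(\mathcal R,\Lambda)$ be a terminal pair with $\Lambda\ne\{1,\dots,m\}$. No word of $\mathcal R$ starts with a letter of $\Lambda$, and no word of $\mathcal R$ is a prefix of another. We construct a system for which (3.2) contains a point that is not a common fixed point.

Let $V$ consist of the empty word $o$ and all words formed by some, but not all, of the initial syllables of a word of $\mathcal R$. Let $V_i$ consist of the words of $V$ that do not end with the letter $i$, including $o$.

For each $i$ and $u\in V_i$, take a *track* $L_{i,u}=[0,b)$. Here $b$ is the number with $u(i,b)\in\mathcal R$ if there is one, and $b=\infty$ otherwise. There is at most one such number, because no word of $\mathcal R$ is a prefix of another.

Each $v\in V$ can be written uniquely as $u(i,a)$ with $u\in V_i$ and $a\ge0$, where $a=0$ means $v=u$. The prefix property again gives $a<b$. Associate with $v$ the *block*

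$$B_{i,v}=[a,a+\varepsilon)\subset L_{i,u}.$$

Choose one $\varepsilon>0$ so small that all blocks lie in their tracks, blocks in the same track are disjoint, and every track has length greater than $2\varepsilon$.

Let $X_i$ be the disjoint union of the tracks $L_{i,u}$, $u\in V_i$, and one further half-line on which nothing moves. Define a Markov semigroup $P_i$ on $X_i$ by the following transport rules.

- If $i\notin\Lambda$, mass moves to the right at unit speed on every track. Mass that reaches the end of a track enters $L_{i,o}$ at $0$ and continues to move.
- If $i\in\Lambda$, mass on $L_{i,o}$ stays in place. On the other tracks it moves to the right at unit speed, and mass that reaches an end is spread uniformly over $B_{i,o}$.

Strong continuity follows from the continuity of translations in $L^1$.

The complement of the blocks in $X_i$ is a finite union of intervals of infinite total length. By cutting and translating intervals, we can identify all the $X_i$ with one measure space $X$ so that $B_{i,v}$ becomes a set $B_v$ independent of $i$. By Lemma 2.2, the semigroups $S_i=\widehat P_i$ form a system on $C_X$.

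Put $x_v=\varepsilon^{-1/2}\mathbf 1_{B_v}$. Let $u\in V_i$, and assume $i\notin\Lambda$ if $u=o$. By construction,

$$S_i(a)x_u=x_{u(i,a)}\ \text{ if }u(i,a)\in V,\qquad S_i(b)x_u=x_o\ \text{ if }u(i,b)\in\mathcal R.$$

Following the syllables of any $w\in\mathcal R$ gives $W_wx_o=x_o$. Also $x_o\in\operatorname{Fix}S_i$ for $i\in\Lambda$, so $x_o$ belongs to (3.2). But $S_i(\varepsilon)x_o\ne x_o$ for $i\notin\Lambda$. □

**Corollary 3.5.** *The least size of a determining set of words in $m$ semigroups is $2m$.*

*Proof.* No move increases the number of words, and each letter added to $\Lambda$ uses up two. The words $(i,1)$ and $(i,\sqrt2)$, $1\le i\le m$, attain the bound. □

### 3.3. Finite-dimensional spaces

In finite dimensions, a flow cannot undo a displacement arbitrarily fast. This gives more determining sets.

**Theorem 3.6.** *For a nonempty set $E\subset[0,\infty)^m$, the following are equivalent:*

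*(i) (1.4) fails for a system in some finite-dimensional space;*

*(ii) (1.4) fails for a system in $\mathbb R^3$;*

*(iii) there are $j\in\{1,\dots,m\}$ and $p,c>0$ with $\sigma_j(\mathbf t)\ge c\,d_p(t_j)$ for all $\mathbf t\in E$.*

*Proof.* Clearly (ii) implies (i).

*(i) implies (iii).* Let $x$ be fixed by all $W(\mathbf t)$, $\mathbf t\in E$, but not by all the semigroups. Let $j$ be the least index with $x\notin\operatorname{Fix}S_j$, and put $\rho(s)=\|S_j(s)x-x\|$. After a translation, $0$ is a common fixed point. We first find $p,c_1>0$ such that

$$\rho(s)\ge c_1d_p(s)\qquad(s\ge0).\tag{3.3}$$

Suppose that $\rho(s_n)\to0$ for some $s_n\to\infty$. Let $O$ consist of $0$ and the $S_j$-orbit of $x$. Then $S_j(s_n)y\to y$ for all $y\in O$. For $y,y'\in O$, the nonincreasing function $s\mapsto\|S_j(s)y-S_j(s)y'\|$ is therefore constant. So $S_j|_O$ extends to a continuous semigroup of linear isometries of $\operatorname{span}O$. This semigroup is $e^{sK}$, with $K$ skew-symmetric and $Kx\neq0$. The vector $x$ has a nonzero component $x'$ in a plane rotated at some angular speed $\omega>0$. Hence $\rho(s)\ge2\|x'\|\,|\sin(\omega s/2)|$, which gives (3.3) with $p=2\pi/\omega$.

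Otherwise $\liminf_{s\to\infty}\rho(s)>0$. Then $x$ is not periodic, so $c_0=\inf_{s\ge1}\rho(s)>0$. For $0<s<1$, take $n=\lceil1/s\rceil\le2/s$. Subadditivity gives $c_0\le\rho(ns)\le n\rho(s)$. Thus $\rho(s)\ge\frac12c_0\min\{s,1\}$, and (3.3) holds with $p=1$.

Next we show that there is $c_2>0$ such that

$$y\in C,\ \ W(\mathbf s)y=x\quad\Longrightarrow\quad\|y-x\|\le c_2\sigma_0(\mathbf s).\tag{3.4}$$

If not, choose $y_n$ and $\mathbf s_n$ with $W(\mathbf s_n)y_n=x$ and $\delta_n=\|y_n-x\|>n\sigma_0(\mathbf s_n)$. Passing to a subsequence, assume that $\delta_n\to\delta$ and $e_n=(y_n-x)/\delta_n\to e$.

For $w$ in the relative interior of $C$, Lemma 2.3 and nonexpansiveness give

$$\|W(\mathbf s)w-w\|\le\sum_i\|S_i(s_i)w-w\|\le M_w\sigma_0(\mathbf s).$$

Consequently $\|x-w\|\le\|y_n-w\|+M_w\sigma_0(\mathbf s_n)$. Squaring and dividing by $\delta_n$, we obtain $2\langle e_n,w-x\rangle\le\delta_n+o(1)$. Therefore $2\langle e,w-x\rangle\le\delta$, and by density this holds for all $w\in C$.

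Taking $w=y_n$ gives $2\delta_n\langle e,e_n\rangle\le\delta$. The left side is positive for large $n$, so $\delta>0$. Its limit is $2\delta$, a contradiction. This proves (3.4).

By (3.1), we may apply (3.4) with $y=S_j(t_j)x$ and $\mathbf s=(0,\dots,0,t_{j+1},\dots,t_m)$. Together with (3.3), this gives $c_1d_p(t_j)\le c_2\sigma_j(\mathbf t)$ on $E$.

*(iii) implies (ii).* Let $C$ be the intersection of the unit ball of $\mathbb R^3$ with a closed convex circular cone of half-angle $\pi/4$ and vertex $0$. Let $x\in C$ be a unit vector off the axis. Let $S_j$ rotate about the axis with period $p$.

Define $S(t)$ to fix $0$, to preserve norms, and to turn each nonzero vector towards $x$ along a great circle at angular speed $2\pi/(pc)$, stopping at the direction of $x$. This semigroup has continuous orbits and preserves $C$.

Suppose two vectors make angles $a,b\le\pi/2$ with $x$, and their great circles to $x$ meet at angle $\gamma$. The cosine of the angle between the two vectors is

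$$\tfrac12(1+\cos\gamma)\cos(a-b)+\tfrac12(1-\cos\gamma)\cos(a+b).$$

Along the motion, neither $|a-b|$ nor $a+b\le\pi$ increases. Hence $S(t)$ is nonexpansive.

Take $S_i(t)=I$ for $i<j$ and $S_i=S$ for $i>j$. For $\mathbf t\in E$, the angle between $S_j(t_j)x$ and $x$ is at most $2\pi d_p(t_j)/p\le2\pi\sigma_j(\mathbf t)/(pc)$. So $W(\mathbf t)x=x$, although $x\notin\operatorname{Fix}S_j$. □

### 3.4. Linear semigroups

A *linear system* consists of strongly continuous semigroups of linear contractions, restricted to the unit ball. The next theorem shows that the obstructions above are nonlinear in nature. Its proof compares screw lines in the sense of von Neumann and Schoenberg [8].

**Theorem 3.7.** *(i) Let $m=2$ and let $E$ be the image of a continuous path. Then (1.4) holds for all linear systems if and only if $E$ does not lie on a straight line.*

*(ii) Let $m\ge3$ and let $\mathbf t:[0,1]\to[0,\infty)^m$ be a $C^1$ path with $\mathbf t(0)=0$ and $t_j'(0)>0$ for all $j$. Then, for some $\varepsilon>0$, (1.4) fails for $E=\mathbf t([0,\varepsilon])$ and a system of orthogonal groups.*

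*Proof.* (i) Every line has an equation $as+bt=c$ with $(a,b)\ne0$ and $c\in2\pi\mathbb Z$. Plane rotations with angular speeds $a$ and $b$ violate (1.4) on any subset of this line.

Conversely, suppose that $E$ lies on no line and that $S_2(t)S_1(s)x=x$ for $(s,t)\in E$. For a linear contraction $T$, the equality $\|Ty\|=\|y\|$ implies $T^*Ty=y$. Hence $S_1(s)x=S_2(t)^*x$ on $E$, and this vector has norm $\|x\|$.

The same fact shows that, for a semigroup $T$ of linear contractions with $\|T(s)x\|=\|x\|$,

$$\langle T(s)x,T(s')x\rangle=\langle T(s-s')x,x\rangle\qquad(0\le s'\le s).$$

Put $\varphi_i(h)=\langle x-S_i(h)x,x\rangle$. Applying this identity to $S_1$ and $S_2^*$ gives

$$\varphi_1(|s-s'|)=\varphi_2(|t-t'|)\qquad\text{for }(s,t),(s',t')\in E.\tag{3.5}$$

Each $\varphi_i$ is continuous and nonnegative, and vanishes exactly where $S_i(h)x=x$. Both coordinate projections of $E$ are nondegenerate intervals. So (3.5) shows that, if one semigroup fixes $x$, the other does too.

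Suppose that neither does. By Lemma 2.1, both $\varphi_i$ are positive on some interval $(0,\delta]$. Cut the path into nonconstant pieces of diameter at most $\delta/2$. Some piece, or some union of two consecutive pieces, lies on no line. On this subpath, (3.5) shows that $s=s'$ if and only if $t=t'$. Its image is thus the graph of a continuous strictly monotone function $f$ on a compact interval $J$.

For small $c>0$, let $h_i$ be the first point where $\varphi_i=c$. Since $\varphi_1(h)=\varphi_2(|f(s+h)-f(s)|)$ and $f$ is continuous and strictly monotone,

$$|f(s+h_1)-f(s)|=h_2\qquad\text{whenever }s,s+h_1\in J.$$

So $f$ is affine on a grid of mesh $h_1$ in $J$. As $c\to0$, we have $h_1\to0$. By continuity $f$ is affine, a contradiction.

(ii) Take $S_i(t)=I$ for $i>3$. By changing the time unit of each semigroup, we may assume that $t_1'(0)=t_2'(0)=t_3'(0)=1$. Write

$$t_1=f_2+f_3,\qquad t_2=f_3+f_1,\qquad t_3=f_1+f_2.$$

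On some interval $[0,\varepsilon]$, each $f_i$ increases from $0$ and is at most $1$.

Let $H=L^2(\mathbb R)^3$, and let $S_2(t)$ translate the first component to the left by $t$. Put $e(s)=\mathbf 1_{[s,s+1]}$, $g(s)=(\mathbf 1_{[s,s+2]},0,0)$ and

$$y(u)=\big(e(f_3(u)),e(f_2(u)),0\big),\qquad z(u)=\big(e(-f_1(u)),e(f_2(u)),0\big).$$

Then $S_2(t_2(u))y(u)=z(u)$. Since the $f_i$ increase,

$$\langle y(u),y(u')\rangle=2-|t_1(u)-t_1(u')|=\langle g(t_1(u)),g(t_1(u'))\rangle.$$

The closed spans of these two families have infinite-dimensional orthogonal complements. Hence an orthogonal operator $U_1$ on $H$ maps every $g(t_1(u))$ to $y(u)$. Likewise, an orthogonal operator $U_3$ maps every $g(t_3(u))$ to $z(u)$.

Let $S_1(t)=U_1S_2(-t)U_1^{-1}$ and $S_3(t)=U_3S_2(t)U_3^{-1}$. The three factors send $x=y(0)=z(0)$ successively to $y(u)$, $z(u)$ and $x$. Since $x\notin\operatorname{Fix}S_2$, the vector $x/\|x\|$ violates (1.4). □

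### 3.5. The hybrid method

By *data* we mean a system on $C$, a bifunction $F$ satisfying (A1)–(A4), a point $x_0\in H$, and maps $G,A,B:C\to H$ that are inverse-strongly monotone with constants $\alpha,\beta,\lambda$, such that

$$\Omega=\bigcap_j\operatorname{Fix}S_j\cap GEP(F,G)\cap VI(C,A)\cap VI(C,B)\ne\emptyset.$$

As in [5], let $0\le\alpha_n\le a<1$, and let $r_n,\beta_n,\lambda_n$ lie in compact subintervals of $(0,2\alpha)$, $(0,2\beta)$, $(0,2\lambda)$, respectively. Given time vectors $\mathbf t_n$, put $x_1=P_Cx_0$ and

$$\begin{cases}u_n=T_{r_n}(x_n-r_nGx_n),\\v_n=P_C(u_n-\lambda_nBu_n),\\z_n=P_C(v_n-\beta_nAv_n),\\y_n=\alpha_nu_n+(1-\alpha_n)W(\mathbf t_n)z_n,\\C_n=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\}.\end{cases}\tag{3.6}$$

The *hybrid method* takes $x_{n+1}=P_{C_n\cap Q_n}x_0$. The *shrinking projection method* takes $x_{n+1}=P_{C_1\cap\dots\cap C_n}x_0$. The next lemma follows the standard argument of [7, 15].

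**Lemma 3.8.** *Both methods are well defined and have the following properties.*

*(i) $x_{n+1}-x_n\to0$ and $x_n-W(\mathbf t_n)x_n\to0$.*

*(ii) If some weak cluster point of $\{x_n\}$ lies in $\bigcap_j\operatorname{Fix}S_j$, then $x_n\to P_\Omega x_0$.*

*(iii) If $\{\mathbf t_n:n\ge1\}$ is not determining, there are data for which $x_n=x_0\notin\Omega$ for all $n$.*

*Proof.* By Lemma 2.4 and convexity of the squared norm, there is $\kappa>0$ such that, for $q\in\Omega$,

$$\|y_n-q\|^2\le\|x_n-q\|^2-\kappa\big(\|x_n-u_n\|^2+\|u_n-v_n\|^2+\|v_n-z_n\|^2\big).\tag{3.7}$$

Thus $\Omega\subset C_n$. Induction and the characterization of projections show that both methods are well defined, with $\Omega\subset Q_n$ and $x_{n+1}\in C_n\cap Q_n$. Moreover,

$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2\qquad(z\in Q_n).\tag{3.8}$$

Hence $\|x_n-x_0\|$ increases to a finite limit and $x_{n+1}-x_n\to0$. Also $\|x_n-y_n\|\le2\|x_n-x_{n+1}\|\to0$, so the three differences in (3.7) tend to zero. Since $y_n-u_n=(1-\alpha_n)(W(\mathbf t_n)z_n-u_n)$, assertion (i) follows.

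Let $z$ be a cluster point as in (ii). Pass to a subsequence that converges weakly to $z$ and along which $r_n,\lambda_n,\beta_n$ converge. Lemmas 2.4 and 2.5 give $z\in\Omega$. Therefore

$$\lim_n\|x_n-x_0\|\ge\|z-x_0\|\ge\|P_\Omega x_0-x_0\|.$$

Applying (3.8) to $P_\Omega x_0$ proves (ii).

For (iii), take $F,G,A,B$ equal to zero, and choose a system and a point $x_0\in C\setminus\Omega$ fixed by every $W(\mathbf t_n)$. Then $y_n=x_n=x_0$ and $C_n=Q_n=C$ for all $n$. □

Call $\{\mathbf t_n\}$ *recurrent* if there are $n_k\to\infty$ such that $\mathbf t_{n_k+i}\to\mathbf t_i$ for every $i$. Periodic sequences are recurrent. Independent identically distributed sequences are recurrent almost surely.

**Theorem 3.9.** *Let $\{\mathbf t_n\}$ be recurrent. The hybrid method converges strongly to $P_\Omega x_0$ for all data if and only if $\{\mathbf t_n:n\ge1\}$ satisfies the conditions of Theorem 3.1.*

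*Proof.* Necessity follows from Lemma 3.8(iii). For sufficiency, refine $n_k$ so that $x_{n_k}\rightharpoonup z$. By Lemma 3.8(i), $x_{n_k+i}\rightharpoonup z$ for every $i$. Since $W(\mathbf t_{n_k+i})z\to W(\mathbf t_i)z$, Lemma 2.5 gives $W(\mathbf t_i)z=z$. Theorem 3.1 and Lemma 3.8(ii) complete the proof. □

### 3.6. The shrinking projection method

**Theorem 3.10.** *Let $L$ be the set of cluster points of $\{\mathbf t_n\}$.*

*(i) If $L$ is determining, the shrinking projection method converges strongly to $P_\Omega x_0$ for all data. For finite-dimensional data, it suffices that $L$ be nonempty and fail condition (iii) of Theorem 3.6.*

*(ii) Suppose that $\{\mathbf t_n\}$ is bounded and that its last coordinates are positive and satisfy (1.3). Then the method converges strongly to $P_\Omega x_0$ for all data if and only if, for all $j<m$ and $p>0$, there is $\mathbf t\in L$ with*

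$$t_j\notin p\mathbb Z,\qquad t_{j+1}=\dots=t_m=0.$$

*Proof.* (i) For this method, $x_k\in Q_n$ whenever $k\ge n$. By (3.8), $\{x_n\}$ is a Cauchy sequence. By Lemma 3.8(i) and joint continuity, its limit is fixed by $W(\mathbf t)$ for every $\mathbf t\in L$. It is therefore a common fixed point, by hypothesis or by Theorem 3.6. Apply Lemma 3.8(ii).

(ii) By (1.3) and boundedness, the last coordinates of the points of $L$ fill a nondegenerate interval. Corollary 3.2 thus shows that the stated condition holds exactly when $L$ is determining, and sufficiency follows from (i).

Suppose that the condition fails for $j<m$ and $p$. The closure of $E=\{\mathbf t_n:n\ge1\}$ is $E\cup L$, and $\sigma_j>0$ on $E$. Hence $E_j\subset p\mathbb Z$. Corollary 3.2 and Lemma 3.8(iii) give data for which the method fails. □

For $m=1$, part (i) contains [5, Theorem 3.5] and requires only two positive cluster points with irrational ratio. For several semigroups, imposing (1.3) on each coordinate is not enough.

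**Corollary 3.11.** *Let $m\ge2$, let $\{s_n\}\subset(0,1]$ satisfy (1.3), and put $\mathbf t_n=(s_n,s_n^2,\dots,s_n^m)$. The shrinking projection method converges to $P_\Omega x_0$ for all finite-dimensional data. For some data in a separable Hilbert space, it stays forever at a point outside $\Omega$.*

*Proof.* We have $L=\{(s,s^2,\dots,s^m):0\le s\le\tau\}$, where $\tau=\limsup s_n>0$. Along $L$, $\sigma_j/d_p(t_j)\to0$ as $s\downarrow0$, for every $j$ and $p$. So Theorem 3.10(i) applies in finite dimensions. On the other hand, the only point of $L$ with $\sigma_1=0$ is the origin. The proof of Theorem 3.10(ii), with the system from Theorem 3.1, gives the second assertion. □
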